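# FINITE SAMPLE MINIMAX EFFICIENCY OF LOCAL POLYNOMIAL SMOOTHERS UNDER ARBITRARY DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which local polynomial smoothers remain efficient however sparse the design is. The regression function lies in a known Hölder class of order $\beta$, the errors are independent and normal with known variances, and the design need only determine polynomials of degree less than $\beta$. On the line, the usual estimator with a continuous, unimodal, compactly supported kernel and an explicit bandwidth is minimax up to a factor free of the design and the sample size. This holds at every point and for every weighted $L^q$ loss with $q<\infty$. Under a random design it holds unconditionally at every point, and for the weighted losses when $\beta$ is not an integer. The beta, gamma and Gaussian kernels lack this property whatever the bandwidth. For $\beta>1$ in two or more dimensions, so does every nonnegative kernel. The lower bounds for fixed designs come from a result valid in all dimensions: the minimax integrated risk is within a constant factor of the integral of the pointwise minimax risks.

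*Key words and phrases:* Beta kernels, covariate shift, gamma kernels, local polynomial smoother, minimax risk, sparse design.

## 1. Introduction

The theoretical case for local polynomial smoothing rests largely on its minimax efficiency, established by Fan (1993) at interior points and by Cheng *et al.* (1997) at the boundary. Armstrong and Kolesár (2020) give efficiencies over Hölder classes. These results are asymptotic and assume a regular design. Seifert and Gasser (1996) showed how differently the estimator behaves when the design is sparse: with a compactly supported kernel and a fixed bandwidth, its unconditional variance is infinite. They proposed ridging and a local increase of the bandwidth. Hall and Marron (1997) studied shrinkage, and Hall and Turlach (1997) added interpolated design points. Chen (2002) used beta and gamma kernels, which are positive throughout the interior of the support of the curve. Genest and Ouimet (2024) extended his estimator to the simplex, and Ouimet (2026) lists its minimax analysis as an open direction.

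All these proposals aim at resistance to sparse design. We take this to mean that, for every design and sample size, the smoother does as well as any estimator could with that design, apart from a fixed factor.

For estimation at one point, Donoho (1994) proved that some linear estimator has this property; see also Sacks and Ylvisaker (1978). Its weights solve a convex programme, which Imbens and Wager (2019) use in place of local linear fitting. Explicit results for irregular designs have mostly required either smoothness at most one (Guerre (2000), Pathak *et al.* (2022), Schmidt-Hieber and Zamolodtchikov (2024)) or a design density of a special form (Gaïffas (2005)). For quadratic loss, the general theory of Juditsky and Nemirovski (2018) gives linear estimators that are optimal up to a logarithmic factor.

We show that on the line the ordinary local polynomial smoother has the property, without ridging or truncation, once its bandwidth solves one scalar equation. The same curve estimate serves for all weighted $L^q$ losses with $q<\infty$. To prove this we construct, for a fixed design in any dimension, one prior that is least favourable up to a constant at all points together. This determines the order of the minimax risk for each pair of design and target measure, at every order of smoothness. We also find the limits of the method. The kernel must have compact support, so the feature that protects the beta, gamma and Gaussian smoothers at a fixed bandwidth prevents them from being efficient for all designs. In several dimensions, with smoothness above one, no choice of nonnegative weights is enough.

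Section 2 defines the smoother and bounds its error. Sections 3 and 4 give its minimax properties under fixed and random designs. Section 5 treats kernels of full support and Section 6 several dimensions. The longer proofs are in the Appendix.

## 2. Local polynomial smoothers with a design based bandwidth

Consider the model

$$Y_i=m(X_i)+\epsilon_i,\qquad i=1,\ldots,n, \tag{2.1}$$

where the $X_i\in\mathbb R^d$ are fixed and may be repeated. The errors are uncorrelated, with mean zero and known variances $\sigma_i^2=\sigma^2(X_i)>0$. We write $|t|$ for the maximum norm of a point and $|\gamma|$ for the order of a multi-index.

Let $\beta=p+\alpha$, with $p\ge0$ an integer and $0<\alpha\le1$. For a $p$ times differentiable $f$ put

$$[f]=\max_{|\gamma|=p}\ \sup_{s\ne t}\frac{|\partial^\gamma f(s)-\partial^\gamma f(t)|}{|s-t|^\alpha}.$$

We assume that $m$ belongs to $\Sigma=\{f:[f]\le L\}$ for a given $L>0$. A curve on an interval extends to the line with the same seminorm, so the supports $[0,1]$ and $[0,\infty)$ are covered.

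Let $\mathcal P$ be the space of polynomials of degree at most $p$, and $N$ its dimension. Given weights $w_i\ge0$, put $\|f\|_w^2=\sum w_if(X_i)^2$ and suppose this is a norm on $\mathcal P$. Let $g_x\in\mathcal P$ represent evaluation at $x$ in the corresponding inner product. The weighted least squares fit from $\mathcal P$, evaluated at $x$, is

$$\hat m(x)=\sum_{i=1}^n\ell_iY_i,\qquad \ell_i=w_i\,g_x(X_i). \tag{2.2}$$

It reproduces the members of $\mathcal P$. We write

$$V(x)=\|g_x\|_w^2=\max\{P(x)^2:P\in\mathcal P,\ \|P\|_w\le1\}.$$

In the usual matrix notation this is the first diagonal entry of $(X^TWX)^{-1}$.

In Sections 2–4 the weights are $w_i=\sigma_i^{-2}K\{(X_i-x)/h\}$. We use the following conditions.

(i) No nonzero member of $\mathcal P$ vanishes at all the design points.

(ii) $K$ is continuous, $K(0)=1$, $K(u)=0$ for $|u|\ge1$, and $K(su)$ is nonincreasing in $s\ge0$.

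(iii) Either $d=1$ or $p=0$.

On the line, (i) asks only for $p+1$ different design points. The kernel may be asymmetric.

Let $D(x,h)$ be the minimum of $\|\pi\|_w^2$ over monic polynomials $\pi$ of degree $p$, where $\pi=1$ if $p=0$. We choose $h=h(x)$ to solve

$$L^2h^{2\alpha}D(x,h)=1. \tag{2.3}$$

Moving a zero of $\pi$ to the nearest point of an interval does not increase $|\pi|$ on that interval. The minimum may therefore be taken over a compact set of polynomials, and $D$ is continuous. As a function of $h$ it is also bounded, nondecreasing and eventually positive. Hence (2.3) has exactly one solution. There $D>0$, so the fit is well defined.

For the local linear smoother with $\beta=2$ and constant variance, write $K_i=K\{(X_i-x)/h\}$ and $\bar X=\sum K_iX_i/\sum K_i$. The rule and the quantity $V$ become

$$h^2\sum K_i(X_i-\bar X)^2=\frac{\sigma^2}{L^2},\qquad V(x)=\frac{\sigma^2}{\sum K_i}+L^2h^2(x-\bar X)^2. \tag{2.4}$$

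The sum on the left equals $\sum_{i<j}K_iK_j(X_i-X_j)^2/\sum K_i$, a normalized form of the measure of spread in equation (5.1) of Chen (2002). The rule is a version of the local increase of bandwidth proposed by Seifert and Gasser (1996).

Our benchmark is a modulus of continuity, as in Donoho (1994):

$$\omega(x)=\sup\{|f(x)|:\|f\|_*\le1\},\qquad \|f\|_*=\frac{[f]}{L}+\|f\|_n,\qquad \|f\|_n^2=\sum\frac{f(X_i)^2}{\sigma_i^2}.$$

Unless otherwise stated, $c$ and $C$ are positive constants depending only on $d$, $\beta$, the kernel when one is used, and the loss exponent $q$ below. They do not depend on $n$, the design, the variances, $L$ or $x$. We also fix a smooth function $\chi$ with values in $[0,1]$, equal to one for $|u|\le1/2$ and to zero for $|u|\ge1$.

**THEOREM 1.** *Assume* (i)–(iii) *and choose the bandwidth by* (2.3). *Then for every $x$,*

$$\sup_{m\in\Sigma}E\{\hat m(x)-m(x)\}^2\le2V(x)\qquad\text{and}\qquad \omega^2(x)\le V(x)\le C\omega^2(x).$$

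*Remark.* The usual bias bound compares $m$ with its Taylor polynomial, and deteriorates when $X^TWX$ is nearly singular. Our proof interpolates $m$ at $x$ and at the zeros of the minimizing polynomial $\pi$, a device familiar from Gaussian quadrature and Erdős and Turán (1937). On the line, near singularity forces the weighted design to cluster at those zeros, and the approximation error shrinks by a matching amount.

The rule requires $\beta$ and $L$. If $L'$ is used in place of $L$, the proof shows that the bound $C\omega^2(x)$ on the error grows by at most the factor $\max(L/L',L'/L)^2$. We have not tried to optimize $C$.

## 3. Minimax properties under a fixed design

From now on the errors are independent and normal. For a $\sigma$-finite Borel measure $\nu$ and $0<q<\infty$, define

$$R(\tilde m;\nu,q)=\sup_{m\in\Sigma}E\int|\tilde m-m|^q\,d\nu,\qquad R^\star(\nu,q)=\inf_{\tilde m}R(\tilde m;\nu,q),$$

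the infimum being over all estimators. A point mass $\nu=\delta_x$ gives the pointwise risk. Lebesgue measure on an interval, with $q=2$, gives the mean integrated square error. A target distribution unrelated to the design gives the risk under covariate shift.

**THEOREM 2.** *Let $d\ge1$ and $\beta>0$ be arbitrary, and assume* (i).

(a) *There is a prior on $\Sigma$ under which every estimator satisfies*

$$P\{|\tilde m(x)-m(x)|\ge c\,\omega(x)\}\ge1/4\qquad\text{for every }x\in\mathbb R^d.$$

(b) *For all $\nu$ and $q$, with constants free of $\nu$,*

$$c\int\omega^q\,d\nu\le R^\star(\nu,q)\le C\int\omega^q\,d\nu.$$

*One linear estimator attains the upper bound for all $\nu$ and $q$.*

(c) *If* (ii) *and* (iii) *also hold, the smoother of Section 2 satisfies*

$$R(\hat m;\nu,q)\le C\,R^\star(\nu,q)\qquad\text{for all }\nu\text{ and }q.$$

Applying (b) to point masses shows that $R^\star(\nu,q)$ has the same order as $\int R^\star(\delta_x,q)\,\nu(dx)$. Thus knowing the target measure can improve the minimax risk by a constant factor at most.

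Under (i)–(iii) we may replace $\omega^2$ by $V$. In particular, (2.4) gives the order of the minimax risk for a curve with bounded second derivative at every point. This includes boundary points, points in gaps of the design and points beyond its range.

## 4. Unconditional properties under a random design

The infinite variance found by Seifert and Gasser arises on averaging over the design. Theorem 2 does not settle optimality for that average, because its prior depends on the design.

Let $(X_1,\ldots,X_n)$ now have any joint law not depending on $m$, and let (2.1) hold conditionally with independent normal errors. Define $\bar R$ and $\bar R^\star$ like $R$ and $R^\star$, with the expectation taken over the design as well.

**THEOREM 3.** *Let $d=1$, assume* (ii), *and let* (i) *hold almost surely. Suppose that $\nu$ is a point mass or that $\beta$ is not an integer. Then, with infinite values allowed,*

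$$c\,E\int V^{q/2}d\nu\le\bar R^\star(\nu,q)\le\bar R(\hat m;\nu,q)\le C\,E\int V^{q/2}d\nu.$$

*The constants do not depend on $\nu$ or on the law of the design.*

In these cases the smoother has finite unconditional maximum risk whenever any estimator does. For example, take $\beta=2$, constant variance, and independent design points with a bounded density on $[0,1]$. Let $r$ be their range. Linear interpolation at the two extreme points gives $\omega(x)\le C(L+\sigma/r)$ on $[0,1]$. Since $P(r<u)=O(u^{n-1})$, the unconditional mean square error is finite as soon as $n\ge4$.

## 5. Efficiency using beta, gamma and Gaussian kernels

Let $d=1$, let the variance be constant, and use the weights $w_i=K_{x,b}(X_i)$ in (2.2). Call the estimator $\hat m_b$. After division by their values at $t=x$, the beta and gamma kernels of Chen (2002) and the Gaussian kernel have the form

$$K_{x,b}(t)=\exp\{-\Psi(t)/b\}, \tag{5.1}$$

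where $\Psi(t)$ is respectively

$$x\log\frac xt+(1-x)\log\frac{1-x}{1-t},\qquad t-x+x\log\frac xt,\qquad \frac{(t-x)^2}{2}.$$

Near $x$ we have $\Psi(t)\asymp|t-x|^\lambda$. Here $\lambda=2$, except that $\lambda=1$ for the beta and gamma kernels at an end point of the support.

**THEOREM 4.** *Fix $x$ and let $K_{x,b}(x)=1$. Suppose that for each $t$ in an interval $(x,x+a_0]$, or in its mirror image about $x$, the value $K_{x,b}(t)$ lies in $(0,1]$, is nondecreasing in $b$, and tends to zero as $b\to0$. Then the ratio*

$$\inf_{b>0}R(\hat m_b;\delta_x,2)\big/R^\star(\delta_x,2)$$

*is unbounded over designs and variances. If also* (5.1) *holds with $\Psi(t)\asymp|t-x|^\lambda$ on that interval, then for a suitable fixed variance and all large $n$, some design of $n$ points makes the ratio at least*

$$c\,(\log n/\log\log n)^{2\beta/\lambda},$$

*where $c$ may depend on $\Psi$ and $a_0$.*

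PROOF. Put $a=a_0/(p+1)$ and $\sigma=La^\beta$. Let $r=a\,n_1^{-1/(2\beta)}$, with the integer $n_1$ so large that $(p+1)r\le a/2$. The design has one point at $x$, with coefficient $\ell_0$. For $j=1,\ldots,p+1$ it has $n_1$ inner points at $x+jr$ and at least $n_2$ outer points at $x+ja$.

A difference of $f$ of order $p+1$ and step $r$ is at most $C[f]r^\beta$ in absolute value. Hence

$$\omega(x)\le C(\sigma n_1^{-1/2}+Lr^\beta)\le CLa^\beta n_1^{-1/2}. \tag{5.2}$$

By (2.2) and the Cauchy–Schwarz inequality, for any set $S$ of indices,

$$\Big|\sum_{i\in S}\ell_i\Big|^2\le V(x)\sum_{i\in S}w_i. \tag{5.3}$$

Choose $b_0$ so that the inner points have total weight at most $1/4$ for $b\le b_0$. Let $k_0>0$ be the smallest weight of an outer point at $b=b_0$. Write $s$ for the sum of $\ell_0$ and the inner coefficients.

If $b\le b_0$, the point at $x$ gives $V(x)\le1$, and by (5.3) the inner coefficients sum to at most $1/2$. So either $\ell_0\ge1/4$ or $s\le3/4$.

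If $b>b_0$, extrapolation from the outer points gives $V(x)\le C/(n_2k_0)$. Taking $n_2=\lceil C'n_1/k_0\rceil$ with $C'$ large, we get $s\le3/4$ from (5.3).

When $\ell_0\ge1/4$ the variance is at least $\sigma^2/16$. When $s\le3/4$, the curve $cLa^\beta\chi\{(t-x)/a\}\in\Sigma$ produces a bias of size at least $cLa^\beta/4$. So the maximum risk is at least $cL^2a^{2\beta}$ for every $b$. By (5.2) and Theorem 2(b), the ratio is at least $cn_1$, and $n_1$ is arbitrary.

Under (5.1) we may take $b_0=cr^\lambda/\log n_1$, which gives

$$\log(1/k_0)\le Cn_1^{\lambda/(2\beta)}\log n_1.$$

If $n_1$ is the integer part of a small multiple of $(\log n/\log\log n)^{2\beta/\lambda}$, the design needs at most $n$ points. The remaining points are placed at the outer positions. ∎

Consider a continuous kernel on the line that is unimodal about zero and vanishes at infinity. By Theorems 2 and 4, its local polynomial smoother can be tuned to be minimax up to a constant for all designs if and only if the kernel has compact support. Full support keeps the fit defined at a bandwidth chosen without regard to the design. But a distant dense cluster can then be suppressed only by shrinking the bandwidth, which also suppresses useful points nearby.

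## 6. Efficiency in several dimensions

Condition (iii) cannot be removed, even if the weights may depend on the design in any way.

**THEOREM 5.** *Let $d\ge2$ and $\beta>1$. For every $A>0$ there are a design of $N+1$ points satisfying* (i), *a point $x$ and a constant variance such that every estimator* (2.2) *with nonnegative weights has*

$$R(\hat m;\delta_x,2)\ge A\,R^\star(\delta_x,2).$$

PROOF. Take $L=1$. Choose a simplex each of whose barycentric coordinates has a nonzero coefficient of $t_2$. The $N$ points of the simplex whose barycentric coordinates are multiples of $1/p$ determine $\mathcal P$. Their Lagrange polynomials are products of $p$ factors, each a nonconstant affine function of one barycentric coordinate.

Map these points by $t\mapsto\rho(t_1,\theta t_2,t_3,\ldots,t_d)$ to $X_1,\ldots,X_N$, with Lagrange polynomials $\Lambda_1,\ldots,\Lambda_N$. For $0<\eta\le1/8$ put

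$$x=(1,\eta,0,\ldots,0),\qquad X_{N+1}=y=(1,2\eta,0,\ldots,0).$$

As $\theta\to0$, the ratio of the values of each factor at $x$ and $y$ tends to $1/2$, uniformly in $\rho\le1$. Fix $\theta$ so that $0<\Lambda_i(x)/\Lambda_i(y)<3/4$ for all $i$ and all $\rho\le1$.

Let $\sigma=\rho^\beta$ and $\|f\|_*\le1$. The Taylor polynomial of $f$ at the origin is at most $C\rho^\beta$ in size at $X_1,\ldots,X_N$. Its coefficients are therefore at most $C_\theta\rho^\alpha$ in size. Choose $\rho$ so small that this bound is at most one, $\sigma\le\eta$, and $|X_i|\le1/2$ for $i\le N$. Then $|\nabla f|\le C$ on $|t|\le2$, so $|f(x)|\le|f(y)|+C\eta$. Thus $\omega(x)\le C\eta$.

Let $u=\ell_{N+1}$. Reproduction of polynomials gives $\ell_i=\Lambda_i(x)-u\Lambda_i(y)$ for $i\le N$. Suppose $u>3/4$. Then $\ell_i\Lambda_i(y)<0$ for all $i\le N$. As the weights are nonnegative, (2.2) gives $g_x(y)>0$ and $g_x(X_i)\Lambda_i(y)<0$. This contradicts $g_x(y)=\sum_{i\le N}g_x(X_i)\Lambda_i(y)$.

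Hence $u\le3/4$. With $e_1=(1,0,\ldots,0)$, the function $c\chi\{2(t-e_1)\}\in\Sigma$ now produces a bias of size at least $c/4$. Letting $\eta\to0$ and using Theorem 2(b) completes the proof. ∎

## Appendix

Dividing the responses by $L$, we take $L=1$. For $\delta>0$ put

$$|f|_{x,\delta}^2=\sum_{|\gamma|\le p}\delta^{2(|\gamma|-\beta)}\{\partial^\gamma f(x)\}^2.$$

This depends only on the Taylor polynomial $T_xf\in\mathcal P$, and it is a Euclidean norm on $\mathcal P$. The definition, Taylor's formula and Leibniz's rule give

$$(\delta/\delta')^\alpha|f|_{x,\delta}\le|f|_{x,\delta'}\le(\delta/\delta')^\beta|f|_{x,\delta}\qquad\text{if }\delta'\le\delta, \tag{A.1}$$

$$|f|_{y,\delta}\le C(|f|_{x,\delta}+[f])\qquad\text{if }|x-y|\le4\delta, \tag{A.2}$$

$$\big[\chi\{(\cdot-x)/\delta\}f\big]\le C(|f|_{x,\delta}+[f]). \tag{A.3}$$

**LEMMA 1.** *Assume* (i)–(iii) *and* (2.3).

(a) *For each $f$ with $[f]<\infty$ there is $P_f\in\mathcal P$ with $P_f(x)=f(x)$ and $\|f-P_f\|_w\le[f]$.*

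(b) *Every $P\in\mathcal P$ satisfies $\sup_{|t-x|\le h}|P(t)|\le3^ph^\beta\|P\|_w$.*

PROOF. If $p=0$, both claims follow from $h^{2\alpha}\sum w_i=1$, with $P_f=f(x)$. Let $d=1$ and $p\ge1$.

(a) The minimum defining $D$ is attained by a polynomial $\pi$ whose zeros $z_1,\ldots,z_p$ lie in $[x-h,x+h]$. Let $P_f$ interpolate $f$ at $z_1,\ldots,z_p,x$, counted with multiplicity. Newton's formula gives

$$f(t)-P_f(t)=\pi(t)\{f[z_1,\ldots,z_p,t]-f[z_1,\ldots,z_p,x]\},$$

where the brackets after $f$ denote divided differences. By the Hermite–Genocchi formula, $f[z_1,\ldots,z_p,t]$ is $1/p!$ times the mean of $f^{(p)}(s_0t+\sum s_jz_j)$ for $(s_0,\ldots,s_p)$ uniform on the unit simplex. The expression in braces is therefore at most $[f]|t-x|^\alpha$ in size. Hence $\|f-P_f\|_w^2\le[f]^2h^{2\alpha}D=[f]^2$.

(b) Factor $P\ne0$ over the complex numbers in the variable $u=(t-x)/h$. Let $\zeta_1,\ldots,\zeta_k$ be its zeros of modulus at most two. On $|u|\le1$, each factor $u-\zeta_j$ has modulus at most three, and the modulus of each other factor varies by a ratio of at most three. So for $|u|\le1$,

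$$|P(t)|\ge3^{-p}\sup_{|s-x|\le h}|P(s)|\ \Big|u^{p-k}\prod_{j\le k}(u-\zeta_j)\Big|.$$

The last polynomial is $h^{-p}$ times a real monic polynomial of degree $p$ in $t$. Its norm $\|\cdot\|_w$ is thus at least $h^{-p}D^{1/2}=h^{-\beta}$. ∎

PROOF OF THEOREM 1. Since $K\le1$,

$$\operatorname{Var}\{\hat m(x)\}=\sum\sigma_i^2\ell_i^2\le\|g_x\|_w^2=V(x).$$

By Lemma 1(a) and reproduction of polynomials,

$$\Big|\sum\ell_if(X_i)-f(x)\Big|=\Big|\sum\ell_i(f-P_f)(X_i)\Big|\le V^{1/2}(x)[f].$$

These two bounds prove the first claim. They also give $|f(x)|\le V^{1/2}(x)\|f\|_*$, that is, $\omega^2\le V$.

Fix $\kappa\in(0,1)$ such that $K(u)\ge1/2$ for $|u|\le\kappa$. Take $P\in\mathcal P$ with $\|P\|_w=1$ and $P(x)=V^{1/2}(x)$, and put $f(t)=P(t)\chi\{(t-x)/(\kappa h)\}$. Then $\|f\|_n\le\sqrt2$. Lemma 1(b) and equivalence of norms on $\mathcal P$ give $|P|_{x,\kappa h}\le C$, so $[f]\le C$ by (A.3). Hence $V^{1/2}(x)=f(x)\le C\omega(x)$. ∎

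The next lemma is the main step towards Theorem 2. A function nearly attaining $\omega(x)$ may need a support much wider than those needed at neighbouring points, so such functions cannot simply be added. We show that at most $N$ scales matter at each location. The idea of following a convex set of Taylor polynomials across scales comes from work on Whitney's extension problem (Fefferman (2005), Carruth *et al.* (2020)).

**LEMMA 2.** *Assume* (i). *There is a countable family of functions $\psi_j$ with $\|\psi_j\|_*\le1$ such that every point has a neighbourhood meeting at most $C$ of their supports, and*

$$\max_j|\psi_j(x)|\ge c\,\omega(x)\qquad\text{for every }x.$$

PROOF. *Step 1: the scales.* For each $x$, the quantity $\inf\{\|f\|_*:T_xf=P\}$ is a seminorm on $\mathcal P$. If it vanishes, Taylor's formula shows that $P$ vanishes on the design, so by (i) it is a norm. By John's ellipsoid theorem it lies between $M_x$ and $\sqrt N M_x$ for some Euclidean norm $M_x$. Lifting an orthonormal basis gives a linear map $E_x$ with $T_xE_xP=P$, and we have

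$$M_x(T_xf)\le\|f\|_*,\qquad \|E_xP\|_*\le2NM_x(P). \tag{A.4}$$

Let $s_1(x,\delta)\ge\cdots\ge s_N(x,\delta)>0$ be the singular values of the identity map from $(\mathcal P,M_x)$ to $(\mathcal P,|\cdot|_{x,\delta})$. By the min–max principle they obey (A.1). So each decreases continuously from $\infty$ to $0$ as $\delta$ increases. We claim that

$$s_k(y,\delta)\ge s_k(x,\delta)/C_1-1\qquad\text{if }|x-y|\le4\delta. \tag{A.5}$$

Take a $k$-dimensional subspace on which $|P|_{x,\delta}\ge s_k(x,\delta)M_x(P)$. For $P$ in it and $f=E_xP$, (A.2) and (A.4) give

$$|f|_{y,\delta}\ge\{s_k(x,\delta)/C_1-1\}\|f\|_*.$$

If the factor in braces is positive, $T_yE_x$ is injective on the subspace. Then (A.5) follows from $\|f\|_*\ge M_y(T_yf)$. Otherwise (A.5) is trivial.

Let $\varepsilon\in(0,1/2]$ be a constant to be fixed below, so small that $A=\varepsilon^{-\beta/\alpha}\ge2C_1$. Define $h_1(x)\ge\cdots\ge h_N(x)$ by $s_k\{x,h_k(x)\}=A$. If $h_k(y)\le h_k(x)$ and $|x-y|\le4h_k(x)$, then (A.5) gives $s_k\{y,h_k(x)\}\ge A/(2C_1)$. By (A.1),

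$$h_k(x)\le(2C_1)^{1/\alpha}h_k(y). \tag{A.6}$$

*Step 2: the functions.* Let $Q_k(x)$ be the dyadic cube containing $x$ whose side lies in $(h_k(x)/2,h_k(x)]$. Let $\mathcal Q$ be the countable set of all these cubes. For $Q\in\mathcal Q$ write $z_Q$ for its centre, $\delta_Q$ for its side, $Q^*$ for the closed concentric cube of twice the side, and $|f|_Q=|f|_{z_Q,\delta_Q}$.

If $Q_k(x)^*$ meets the ball of radius $h_N(y)$ about $y$, then $|x-y|\le2h_k(x)+h_k(y)$. By (A.6) this cube has side comparable to $h_k(y)$ and lies within distance $Ch_k(y)$ of $y$. Hence the ball meets at most $C$ of the cubes $Q^*$.

By (A.1), (A.2) and (A.4) there is a constant $C_2$ such that the set

$$B_Q=\{f:\|f\|_*\le2N,\ |f|_Q\le C_2A\}$$

contains $E_xP$ whenever $Q=Q_k(x)$, $M_x(P)\le1$ and $|P|_{x,h_k(x)}\le A$. The seminorm $|\cdot|_Q$ has rank $N$. So there is a subset $G_Q\subset B_Q$, with at most $(1+2C_2A)^N$ members, that comes within distance one of every member of $B_Q$ in this seminorm.

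Our family consists of the functions $g(t)\chi\{(t-z_Q)/\delta_Q\}$, for $Q\in\mathcal Q$ and $g\in G_Q$, divided by a common constant. By (A.3) the constant can be chosen to make all the norms $\|\cdot\|_*$ at most one. Their supports lie in the cubes $Q^*$, and the cut-off equals one on $Q$. It remains to show that $\omega(x)\le Ca$, where

$$a=\max\{|g(x)|:g\in G_{Q_k(x)},\ 1\le k\le N\}.$$

*Step 3: descent through the scales.* Fix $x$, and write $h_k=h_k(x)$, $M=M_x$ and $|\cdot|_k=|\cdot|_{x,h_k}$. Put

$$\Omega_k=\max\{|P(x)|:M(P)\le1,\ |P|_k\le A\},\qquad \Omega_{N+1}=0.$$

Since $|P|_1\le AM(P)$ for all $P$, we have $|P(x)|\le\Omega_1M(P)$. In particular $\omega(x)\le\Omega_1<\infty$. We claim that for $S\in\mathcal P$,

$$M(S)\le1\ \text{ and }\ |S|_k\le1\qquad\text{imply}\qquad|S(x)|\le4\varepsilon\Omega_1+3\Omega_{k+1}. \tag{A.7}$$

If $k=N$, then $M(S)\le1/A\le\varepsilon$, and the claim follows.

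If $k<N$ and $(h_{k+1}/h_k)^\alpha\ge\varepsilon$, then $|S|_{k+1}\le A$ by (A.1), so $|S(x)|\le\Omega_{k+1}$.

In the remaining case, choose a subspace $U$ of dimension $k$ on which $|\cdot|_k\ge AM$, and a subspace $U'$ of dimension $N-k$ on which $|\cdot|_{k+1}\le AM$. By (A.1), $|\cdot|_k\le\varepsilon AM$ on $U'$, so the two are complementary. Write $S=S_1+S_2$ with $S_1\in U$ and $S_2\in U'$. Then

$$AM(S_1)\le|S_1|_k\le1+\varepsilon A\{1+M(S_1)\}.$$

Thus $M(S_1)\le4\varepsilon$, $M(S_2)\le3$ and $|S_2|_{k+1}\le3A$. This proves (A.7).

Now let $P$ attain $\Omega_k$, and put $Q=Q_k(x)$. Choose $g\in G_Q$ with $|E_xP-g|_Q\le1$. We have $\|E_xP-g\|_*\le4N$. By (A.1), (A.2) and (A.4), both $M(P-T_xg)$ and $|P-T_xg|_k$ are at most a constant $C_3\ge1$ that does not depend on $\varepsilon$. Applying (A.7) to $(P-T_xg)/C_3$ gives

$$\Omega_k\le a+4C_3\varepsilon\Omega_1+3C_3\Omega_{k+1}.$$

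Iterating over $k$,

$$\Omega_1\le N(3C_3)^N(a+4C_3\varepsilon\Omega_1).$$

Fix $\varepsilon$ so small that the coefficient of $\Omega_1$ on the right is at most $1/2$. Then $\omega(x)\le\Omega_1\le Ca$. ∎

PROOF OF THEOREM 2. (a) Let $m=c_0\sum\xi_j\psi_j$, where the $\xi_j$ are independent symmetric signs. The sum is locally finite, and at most $2C$ of the supports contain either of two given points. So $m\in\Sigma$ for a small constant $c_0\le1/2$.

Given $x$, choose $j$ maximizing $|\psi_j(x)|$ and condition on the other signs. The two remaining functions differ by $2c_0|\psi_j(x)|$ at $x$ and by at most one in $\|\cdot\|_n$. The corresponding normal laws of the data are within $1/2$ in total variation, so every test between them has average error probability at least $1/4$. Therefore $|\tilde m(x)-m(x)|\ge c_0|\psi_j(x)|$ with probability at least $1/4$. Lemma 2 gives (a).

(b) The lower bound follows from (a) by Fubini's theorem.

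For the upper bound, note that $|f(x)|\le\omega(x)([f]+\|f\|_n)$. By the Hahn–Banach theorem, evaluation at $x$ is a sum of two linear functionals, bounded by $\omega(x)[f]$ and $\omega(x)\|f\|_n$ respectively. The second has the form $\sum\ell_if(X_i)$ with $\sum\sigma_i^2\ell_i^2\le\omega^2(x)$. So $\sum\ell_iY_i$ has mean square error at most $2\omega^2(x)$ on $\Sigma$.

At each $x$ use the coefficients that minimize the maximum mean square error. They are unique by strict convexity, and Borel in $x$ because the criterion is jointly lower semicontinuous. The error is normal with second moment at most $2\omega^2(x)$, so its $q$th absolute moment is at most $C\omega^q(x)$. Integrating gives the upper bound.

(c) By Theorem 1 the same moment bound holds for $\hat m$. Combine it with the lower bound in (b). ∎

PROOF OF THEOREM 3. The upper bound follows from Theorem 1, applied conditionally. For the lower bound we need a prior that does not depend on the design.

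Let $\mathcal I$ be a family of intervals with lengths $2^{-k}$, $|k|\le k_0$. If $\nu=\delta_{x_0}$, take those centred at $x_0$. Otherwise $\alpha<1$, and we take all dyadic intervals of these lengths. For $I$ with centre $z_I$ and length $|I|$, put $u_I=(t-z_I)/|I|$. Define

$$m_\theta(t)=c_0\sum_{I\in\mathcal I}\sum_{j=0}^p\theta_{I,j}|I|^\beta u_I^j\chi(u_I),$$

where the $\theta_{I,j}$ are independent and uniform on $[-1,1]$.

For the first family, the derivative of order $p+1$ of the terms indexed by $I$ vanishes unless $|I|/2\le|t-x_0|\le|I|$. Hence $|m_\theta^{(p+1)}(t)|\le Cc_0|t-x_0|^{\alpha-1}$, and integration gives $[m_\theta]\le Cc_0$. For the second family,

$$|m_\theta^{(p)}(s)-m_\theta^{(p)}(t)|\le Cc_0\sum_k2^{-k\alpha}\min(1,2^k|s-t|)\le Cc_0|s-t|^\alpha.$$

In both cases $m_\theta\in\Sigma$ for a small $c_0$ free of $k_0$.

Condition on the design and fix $x$, with $x=x_0$ in the first case. Let $\kappa$ and $P$ be as in the proof of Theorem 1. Suppose $k_0$ is large enough that some $I\in\mathcal I$ contains $x$ and has $\kappa h/4<|I|\le\kappa h/2$. Then $\|P\chi(u_I)\|_n\le\sqrt2$. By Lemma 1(b),

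$$P=c_0\sum_{j=0}^pv_j|I|^\beta u_I^j\qquad\text{with}\qquad\sum|v_j|\le C.$$

Choose a constant $\tau>0$ with $\tau\sum|v_j|\le1/2$ and $\tau\sqrt2\le1/2$. Obtain $\theta'$ from $\theta$ by adding $\tau v_j$ to $\theta_{I,j}$ for each $j$. This moves $m_\theta(x)$ by $\tau V^{1/2}(x)$. It moves the prior, and for each $\theta$ the law of the responses, by at most $1/4$ in total variation.

Let $e(\theta)$ be the probability under $m_\theta$ that $|\tilde m(x)-m_\theta(x)|\ge\tau V^{1/2}(x)/2$, and let $\bar e$ be its prior mean. The two-point testing bound gives $e(\theta)+e(\theta')\ge3/4$. Averaging over the prior gives $2\bar e+1/4\ge3/4$, so $\bar e\ge1/4$.

The conditional Bayes risk at $x$ is therefore at least $cV^{q/2}(x)$ whenever such an $I$ exists. Integrate over the design and $\nu$, and let $k_0\to\infty$. Monotone convergence gives the lower bound. ∎
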